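# Exact Signal-to-Noise Threshold for Decreasing Test Data Sensitivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami and Iwata measure the sensitivity between test and training data by the mutual information between a test point and one training point, given the other training points. In their experiments it falls as the training set grows, matching the intuition that each point matters less in a larger dataset. We ask when this behavior is guaranteed. For Bayesian linear regression and Gaussian process regression with i.i.d. inputs, we prove that the sensitivity decreases for every kernel and every input distribution if the prior variance is at most twice the noise variance. The constant 2 cannot be increased. Equivalently, 2 is the exact signal-to-noise threshold for convexity of the log-loss learning curve. We also show that the threshold is $2+\Theta(1/d)$ with $d$ features, and that the threshold for diminishing returns of order $m$ is $\Theta(1/m^2)$. Finally, we treat the Gibbs test error and meta-learning, where the threshold over arbitrary task designs is positive but strictly below 2.

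## 1 Introduction

Bayesian learning quantifies epistemic uncertainty by the minimum excess risk (MER), the part of the optimal risk that is due to limited data. Xu and Raginsky [1] showed that the MER never increases with the sample size. Futami and Iwata [2] refined their analysis by isolating the **sensitivity**, the information that one training point carries about a test point once the other training points are known. They studied its asymptotic decay, computed it for linear regression, and defined a similar sensitivity between tasks.

These analyses do not say whether the sensitivity is itself monotone, although it decreases in the experiments of [2]. There is a reason for doubt. Conditioning can create dependence: two independent Gaussian labels become correlated once we observe a third label that is correlated with both. This happens at every noise level, so any monotonicity must come from averaging over the inputs.

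In this paper, we find exactly when that averaging suffices for all Gaussian regression models. Theorem 1 shows that the sensitivity decreases at every sample size if the signal-to-noise ratio is at most 2, and that it can increase at any larger ratio. We assume nothing about the input distribution, the spectrum of the kernel, or the dimension. Theorem 2 gives the finite-dimensional correction, and Theorem 3 determines the order of the threshold for all higher differences.

We then turn to two other quantities in [2]. The Gibbs test error remains convex beyond the ratio 2 (Theorem 4), whereas the task sensitivity can increase below it (Theorem 5). We do not determine the optimal constants in these two results, or in Theorem 3 for $m\ge3$.

## 2 Preliminaries

### 2.1 Bayesian Learning

We use the regression model
$$
W\sim\mathcal N(0,\alpha^{-1}I_d),\qquad X\sim p(x),\qquad Y\mid X,W\sim\mathcal N(W^\top\phi(X),\beta^{-1}),
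$$
where $X$ is independent of $W$. The training points $Z^N=(Z_1,\dots,Z_N)$ and the test point $Z=(X,Y)$ are i.i.d. given $W$. We allow $d=\infty$ with $\phi(x)\in\ell^2$, which gives Gaussian process regression with kernel $\alpha^{-1}\phi(x)^\top\phi(x')$. The **signal-to-noise ratio** is the largest prior variance divided by the noise variance:
$$
\mathrm{snr}:=\frac{\beta}{\alpha}\sup_x\|\phi(x)\|^2 .
$$

Write $\Delta x_N:=x_{N+1}-x_N$ and $F_N:=I(W;Z^N)$. Under the log loss,
$$
\mathrm{MER}_N:=I(W;Y\mid X,Z^N)=\Delta F_N .
$$
The sensitivity of [2] is
$$
\mathrm{Sen}_N:=I(Z;Z_n\mid Z^{N\setminus n})=\mathrm{MER}_{N-1}-\mathrm{MER}_N,
$$
where $Z^{N\setminus n}$ omits $Z_n$. By exchangeability, it does not depend on $n$. In this notation, the decomposition in [2, Theorem 1] reads
$$
I(W;Z^N)=N\,\mathrm{MER}_N+\sum_{n=1}^N n\,\mathrm{Sen}_n. \tag{1}
$$

**Definition 1.** A sequence $(x_N)_{N\ge0}$ is **$m$-monotone** if $(-1)^j\Delta^jx_N\ge0$ for all $N\geq 0$ and $1\le j\le m$.

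The MER is always 1-monotone. It is 2-monotone, that is, also convex, exactly when the sensitivity is nonincreasing.

### 2.2 Bayesian Meta-learning

In the hierarchical model of [2], an instance of the framework of [3], a hyperparameter $U\sim\mathcal N(0,\gamma^{-1}I_d)$ is shared by all tasks. Task $t$ has a parameter $W_t\sim\mathcal N(U,\alpha^{-1}I_d)$, a design $\Phi_t\in\mathbb R^{N\times d}$, and labels $\mathbf y_t\sim\mathcal N(\Phi_tW_t,\beta^{-1}I_N)$.

We let the designs be i.i.d. across tasks and independent of the parameters, with an arbitrary law. This includes designs with i.i.d. rows, as in [2], and also allows tasks to have different input distributions.

With $M$ meta-training datasets $Z^{NM}$ and a meta-test dataset $Z^N$, the **task sensitivity** is
$$
\mathrm{Sen}^{\mathrm{task}}_M:=I\big(Z^N;Z^{N,(t)}\mid Z^{N(M\setminus t)}\big).
$$
Here $Z^{N,(t)}$ is the $t$-th meta-training dataset and $Z^{N(M\setminus t)}$ collects the others.

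## 3 Exact Threshold for the Sensitivity

This section concerns the model of Sec. 2.1. The proofs are in the appendices.

### 3.1 Monotonicity of the Sensitivity

Our main result is the following.

**Theorem 1.**

1. If $\mathrm{snr}\le2$, then for every feature map and every input distribution,
$$
\mathrm{Sen}_1\ge \mathrm{Sen}_2\ge \mathrm{Sen}_3\ge\cdots .
$$
All inequalities are strict unless $\phi(X)=0$ almost surely.
2. For every $s>2$ and $L\ge2$, there is a finite-dimensional model with $\mathrm{snr}=s$ and $\mathrm{Sen}_1<\mathrm{Sen}_2<\dots<\mathrm{Sen}_L$.

The constant reflects two competing effects. A new observation explains part of the covariance between two other labels, which tends to lower their correlation. It also shrinks their variances, which raises it. If $a,b,c$ are the correlations among three labels, the leading terms of the balance are
$$
2abc-(a^2b^2+b^2c^2+c^2a^2).
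$$
This has nonnegative mean when the signal accounts for at most $2/3$ of each label's variance. The proof absorbs all higher-order terms into a positive semidefinite kernel, so nothing is lost in the constant.

Combining Theorem 1 with Eq. (1) gives the following bound.

**Corollary 1.** If $\mathrm{snr}\le 2$, then for all $N\ge1$,
$$
\mathrm{MER}_N+\frac{N+1}{2}\,\mathrm{Sen}_N\le\frac1N I(W;Z^N).
$$

Without monotonicity, Eq. (1) gives this inequality only with coefficient 1 in place of $(N+1)/2$. In particular, $\mathrm{Sen}_N\le 2I(W;Z^N)/N^2$ at every sample size, including for infinite-dimensional kernels.

**Remark 1.** The Gaussian prior matters. Take a constant feature and a bounded scalar $W$ with mean 0 and variance 1, observed at signal-to-noise ratio $s$. The small-$s$ expansion in [4, Eq. (61)] gives
$$
\mathrm{Sen}_1-\mathrm{Sen}_2=\big(1-\tfrac12(\mathbb EW^3)^2\big)s^3+o(s^3).
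$$
A sufficiently skewed prior therefore violates monotonicity at arbitrarily small ratios.

### 3.2 Dependence on the Dimension

Violations just above the threshold require many features.

**Theorem 2.** With $d<\infty$ features, the sensitivity is nonincreasing whenever $\mathrm{snr}\le2+\frac{2}{3d}$. There is an absolute constant $C$ such that, for all sufficiently large $d$, some model with $d$ features and $\mathrm{snr}=2+C/d$ has $\mathrm{Sen}_1<\mathrm{Sen}_2$.

### 3.3 Higher-order Differences

A curve such as $1/(N+1)$ is $m$-monotone for every $m$. To see how much of this regularity holds for learning curves, let $s_m$ be the supremum of those $s$ for which every model with $\mathrm{snr}\le s$ has an $m$-monotone MER.

**Theorem 3.** For every $m\ge2$,
$$
\frac1{m(m+1)}\le s_m\le\frac6{m^2-1}.
$$

By Theorem 1, the upper bound is attained at $m=2$. A small ratio $s$ thus guarantees diminishing returns up to order $\Theta(s^{-1/2})$, and no positive ratio guarantees all orders.

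The counterexamples in Theorems 1–3 come from one model.

**Lemma 1.** Let $X$ be uniform on $\{-1,1\}^d$, $\phi(x)=\sqrt{s/d}\,x$, $\alpha=\beta=1$, and $\tau=s/(1+s)$. For fixed $m\ge1$, uniformly for $s$ in compact subsets of $(0,\infty)$,
$$
(-1)^m\Delta^m\mathrm{MER}_0=\frac{m!\,\tau^{m+1}}{2d^m}\Big(q_m(\tau)+O(1/d)\Big),
$$
where
$$
q_m(\tau):=\sum_{j=0}^{m-1}\frac{(-\tau)^j}{j+1}\binom{m+j}{j}\binom{m-1}{j}.
$$

For example, $q_2(\tau)=1-3\tau/2$ changes sign at $s=2$.

## 4 Convexity of the Gibbs Test Error

The Gibbs test error is the log loss of a parameter $\tilde W$ drawn from the posterior. Its excess over the aleatoric uncertainty is
$$
g_N:=\frac\beta2\,\mathbb E\big[(\phi(X)^\top(W-\tilde W))^2\big]=\beta\,\mathbb E\big[\phi(X)^\top S_N\phi(X)\big],
$$
where $S_N$ is the posterior covariance. Up to the factor $\beta$, this is also the usual squared-error learning curve of a Gaussian process.

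**Theorem 4.** If $\mathrm{snr}\le5/2$, then $g_N$ is convex in $N$ for every feature map and every input distribution.

For $2<\mathrm{snr}\le5/2$, the Gibbs test error is therefore always convex, although the log loss of the posterior predictive distribution need not be.

## 5 Task Sensitivity in Meta-learning

In the model of Sec. 2.2, the role of the signal-to-noise ratio is played by $\alpha/\gamma$, the shared variance divided by the task-specific variance.

**Theorem 5.**

1. If $\alpha/\gamma\le2/5$, then $\mathrm{Sen}^{\mathrm{task}}_M$ is nonincreasing in $M$ for all $d,N,\beta$ and every design law.
2. If $\alpha/\gamma\le\frac1{m(m+1)}$, then $M\mapsto I(U;Z^N\mid Z^{NM})$ is $m$-monotone in the same generality.
3. If $\alpha/\gamma>9/5$, then $\mathrm{Sen}^{\mathrm{task}}_1<\mathrm{Sen}^{\mathrm{task}}_2$ for some $d$, $N$ and design law.

Parts 1 and 2 hold however small the label noise is and however many points each task contains. Part 3 shows that the constant 2 is specific to scalar observations. In that example each task observes its own subspace, so the rows of a design are dependent. We do not know whether the threshold equals 2 for designs with i.i.d. rows.

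## 6 Related Work

The closest work is that of Xu and Raginsky [1] and Futami and Iwata [2]. They establish the sign of the first difference of the MER and its interpretation as a sensitivity. Our results concern the signs of the later differences. Such signs can fail for general priors: Guo et al. [4] show this for the scalar Gaussian channel, and Gorle and Weissman [5] for Poissonized discrete channels. Sellke and Yin [6] prove complete monotonicity for certain maximum likelihood learning curves with explicit formulas.

Bounds and approximations for Gaussian process learning curves are developed in [7] and surveyed in [8]. Convexity is often assumed for empirical learning curves, and its failures are documented in [9]. We are not aware of an earlier sharp condition for convexity that covers all kernels and input distributions.

Several ingredients of our proofs are classical. Lemma 1 is a Marchenko–Pastur moment computation [10, 11], so the substance of Theorem 1 is that no design is worse than the isotropic one. Fixing one vector and using positive semidefinite kernels in two others is the principle behind the three-point bounds of Bachoc and Vallentin [12]. Lemma 4 adapts Buchholz's Cauchy–Schwarz argument for pair partitions [13]. The operators in the proof of Theorem 5(3) are those of port-based teleportation [14].

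## 7 Conclusion

In Gaussian regression, the average sensitivity to one training point is guaranteed to fall with the sample size exactly up to a signal-to-noise ratio of 2. The corresponding threshold at order $m$ is $\Theta(1/m^2)$. It remains open whether the smallest zero of $q_m$ gives the exact threshold for $m\ge3$, and what the optimal constant is for tasks.

## A Reduction to Correlation Matrices

We treat both settings together. Let $A_i=V_iV_i^\top$ be i.i.d., where $V_i$ has a fixed finite number of columns and $\|A_i\|\le s$. Put
$$
F_N=\tfrac12\,\mathbb E\ln\det\Big(I+\sum_{i=1}^NA_i\Big),\qquad \tau=\frac s{1+s}. \tag{2}
$$
For regression, $V_i=\sqrt{\beta/\alpha}\,\phi(X_i)$ gives $F_N=I(W;Z^N)$, and $s$ may be any upper bound on $\mathrm{snr}$.

Fix $N$, let $G=(I+\sum_{i\le N}A_i)^{-1}\preceq I$, and define
$$
v_i=G^{1/2}V_{N+i},\qquad u_i=v_i(I+v_i^\top v_i)^{-1/2},\qquad P_i=u_iu_i^\top .
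$$
Given $A_1,\dots,A_N$, the $u_i$ are i.i.d. and $0\preceq P_i\preceq\tau I$.

For $K\subseteq[k]:=\{1,\dots,k\}$, let $R_K$ be the block matrix indexed by $K$ with identity diagonal blocks and off-diagonal blocks $u_i^\top u_j$. It is a Gram matrix plus a block diagonal matrix that is at least $(1-\tau)I$. Hence $R_K\succeq(1-\tau)I$. Set
$$
\Psi_k:=\sum_{K\subseteq[k]}(-1)^{k-|K|}\ln\det R_K .
$$

**Lemma 2.** For $k\ge2$, we have $\Delta^kF_N=\frac12\mathbb E\Psi_k$.

*Proof.* Sylvester's determinant identity gives
$$
\ln\det\Big(G^{-1}+\sum_{i\in K}A_{N+i}\Big)=\ln\det G^{-1}+\sum_{i\in K}\ln\det(I+v_i^\top v_i)+\ln\det R_K .
$$
The left side has expectation $2F_{N+|K|}$. For $k\ge2$, the alternating sum over $K$ cancels the first two terms on the right. ∎

It suffices to determine the sign of $\mathbb E\Psi_k$ conditionally on $A_1,\dots,A_N$. Below, expectations involving the $u_i$ are conditional in this sense, and $T:=\mathbb EP_1$.

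For a word $w=w_1\cdots w_n$, write $P_w=P_{w_1}\cdots P_{w_n}$. Then $\operatorname{tr}(R_K-I)^n$ is the sum of $\operatorname{tr}P_w$ over the words in $K^n$ whose cyclically adjacent letters differ. Let $\mathcal W_{n,k}$ be the set of such words that use every letter of $[k]$. Since $\|R_K-I\|\le(k-1)\tau$, the logarithmic series and inclusion–exclusion give
$$
(-1)^{k-1}\Psi_k=\sum_{j\ge0}\frac{(-1)^j}{k+j}\sum_{w\in\mathcal W_{k+j,k}}\operatorname{tr}P_w \tag{3}
$$
whenever $(k-1)\tau<1$, with uniform convergence.

## B Proof of Lemma 1

Take $N=0$ and $k=m+1$, so that $u_i=\sqrt{\tau/d}\,X_i$. Since $R_K\succeq(1-\tau)I$, truncating the series of $\ln\det R_K$ after degree $2k-1$ leaves an error of at most $(1-\tau)^{-2k}\operatorname{tr}(R_K-I)^{2k}$. Each off-diagonal entry is $\tau$ times an average of $d$ independent signs, so the expected error is $O(d^{-k})$. Thus, for every $\tau<1$, Eq. (3) truncated to $j\le k-1$ holds in expectation up to $O(d^{-k})$.

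A word of length $n$ with $k$ distinct letters partitions $[n]$ into $k$ blocks. The standard Marchenko–Pastur moment count [10] gives
$$
\mathbb E\operatorname{tr}P_w=\tau^nd^{1-k}\big(\mathbf 1\{\text{the partition is noncrossing}\}+O(1/d)\big).
$$
Indeed, expanding the trace produces closed walks of length $2n$ that alternate between letters and coordinates. A walk contributes only if it traverses each edge an even number of times, so it visits at most $n+1-k$ coordinates. Equality requires a doubled tree. Exactly one pattern of coordinates gives such a tree if the partition is noncrossing, and none does otherwise.

It remains to count the noncrossing partitions of $[n]$, with $n=k+j$, that have $k$ blocks and no cyclic neighbors in a common block. Kreweras complementation maps them bijectively to noncrossing partitions with $j+1$ blocks and no singleton.

By [11], the number of noncrossing partitions with $b$ blocks, $b_i$ of them of size $i$, is $n!/\big((n-b+1)!\prod_ib_i!\big)$. There are $\binom{k-2}j$ compositions of $n$ into $j+1$ parts of size at least 2. The required count is therefore
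$$
\frac1{j+1}\binom{k+j}j\binom{k-2}j .
$$
Each partition has $k!$ labelings, and $\frac{k!}{k+j}\binom{k+j}j=m!\binom{m+j}j$. Substituting into the truncated Eq. (3) and applying Lemma 2 proves the claim. ∎

## C Proofs of Theorems 1 and 2

Here the $u_i$ are vectors. Put $a=u_2^\top u_3$, $b=u_1^\top u_3$, $c=u_1^\top u_2$, and
$$
D=1-a^2-b^2-c^2+2abc,\qquad D_0=(1-a^2)(1-b^2)(1-c^2).
$$
Then $\Psi_3=\ln(D/D_0)$ and $D=\det R_{[3]}\ge(1-\tau)^3$. Since $\mathrm{Sen}_{N+1}-\mathrm{Sen}_{N+2}=\Delta^3F_N$, monotonicity follows from $\mathbb E\Psi_3\ge0$.

Write $\langle f\rangle:=\mathbb E[f/D]$. This functional is invariant under permutations of $u_1,u_2,u_3$.

Call a bounded function $\kappa(u_1,u_2,u_3)$ *admissible* if, for each $u_1$, it is a positive semidefinite kernel in $(u_2,u_3)$. Examples are:

- nonnegative functions of $u_1$;
- functions $h(u_1,u_2)h(u_1,u_3)$, such as $bc$;
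- functions $u_2^\top H(u_1)u_3$ with $H(u_1)\succeq0$, such as $a$, $a-bc$, $\tau a-bc$ and $\|u_1\|^2a-bc$.

By the Schur product theorem, products of admissible functions are admissible.

**Lemma 3.** If $\kappa$ is admissible, then $\langle\kappa\rangle\ge0$.

*Proof.* We have $D=(1-b^2)(1-c^2)-(a-bc)^2>0$, so
$$
\frac1D=\sum_{j\ge0}\frac{(a-bc)^{2j}}{(1-b^2)^{j+1}(1-c^2)^{j+1}} .
$$
Every term is admissible, and hence so is $\kappa/D$. A bounded positive semidefinite kernel has nonnegative mean at two i.i.d. arguments: sum it over all ordered pairs from $n$ i.i.d. points, take expectations, divide by $n^2$, and let $n\to\infty$. Apply this conditionally on $u_1$. ∎

*Proof of Theorem 1.* Direct expansion gives
$$
D-D_0=2abc-(a^2b^2+b^2c^2+c^2a^2)+a^2b^2c^2 .
$$
Using $\ln x\ge1-1/x$ and symmetry, we obtain
$$
\mathbb E\Psi_3\ge\langle D-D_0\rangle=3\big\langle bc\,(\tfrac23a-bc)\big\rangle+\langle a^2b^2c^2\rangle . \tag{4}
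$$
If $\mathrm{snr}\le2$, we may take $\tau=2/3$. Then $bc(\frac23a-bc)$ is admissible, so the first term on the right is nonnegative.

The second term is positive unless $u_1=0$ almost surely. Indeed, with positive probability all three vectors lie close to the same nonzero point of their support. Since $G$ is invertible, this proves part 1.

For $s>2$, Lemma 1 gives a model with $\Delta^3F_0<0$. Replace each feature vector by zero independently with probability $1-\varepsilon$. The resulting model has $F^\varepsilon_N=\mathbb EF_{\mathrm{Bin}(N,\varepsilon)}$, and therefore
$$
\Delta^3F^\varepsilon_N=\varepsilon^3\,\mathbb E\big[(\Delta^3F)_{\mathrm{Bin}(N,\varepsilon)}\big]=\varepsilon^3\big(\Delta^3F_0+O(\varepsilon)\big).
$$
For small $\varepsilon$, this is negative for all $N\le L-2$, which proves part 2. ∎

*Proof of Theorem 2.* Take $s=2+\frac2{3d}$, so that $\tau\ge2/3$. Let $\omega_i=1-\|u_i\|^2/\tau\in[0,1]$ and $\bar\omega_i=1-\omega_i$, and put
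$$
B=\langle b^2c^2\rangle,\qquad J=\langle a^2b^2c^2\rangle,\qquad \sigma=\langle abc\,\omega_1\rangle .
$$
All three are nonnegative by Lemma 3. Applying that lemma to $bc(\|u_1\|^2a-bc)$ gives $\langle abc\rangle\ge B/\tau+\sigma$. Since $2/\tau-3=2/s-1$, Eq. (4) yields
$$
\mathbb E\Psi_3\ge J+2\sigma-(1-2/s)B\ge J+2\sigma-\frac B{3d}. \tag{5}
$$

By Lemma 3, $|h|_*:=\langle h(u_1,u_2)h(u_1,u_3)\rangle^{1/2}$ is a seminorm. Thus
$$
\sqrt B=|c^2|_*\le|c^2\bar\omega_2|_*+|c^2\omega_2|_* .
$$

For the first summand, $a^2-\|u_2\|^2\|u_3\|^2/d$ is the inner product of the traceless parts of $P_2$ and $P_3$, so it is admissible. Multiplying it by $b^2c^2$ and applying Lemma 3 gives $|c^2\bar\omega_2|_*^2\le dJ/\tau^2$.

For the second, admissibility of $bc\,\omega_2\omega_3(\tau a-bc)$ gives $|c^2\omega_2|_*^2\le\tau\langle abc\,\omega_2\omega_3\rangle$. By symmetry and Lemma 3,
$$
\sigma-\langle abc\,\omega_2\omega_3\rangle=\langle abc\,\omega_2\bar\omega_3\rangle=\langle abc\,\bar\omega_1\omega_2\omega_3\rangle+\langle abc\,\omega_1\bar\omega_2\bar\omega_3\rangle\ge0 .
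$$
Hence $\sqrt B\le\sqrt{dJ}/\tau+\sqrt{\tau\sigma}$. The Cauchy–Schwarz inequality now gives
$$
B\le\Big(\frac d{\tau^2}+\frac\tau2\Big)(J+2\sigma)\le3d\,(J+2\sigma),
$$
so the right side of Eq. (5) is nonnegative.

For the converse, apply Lemma 1 with $m=2$, uniformly for $s\in[2,3]$. Since $q_2(\tau)=\frac{2-s}{2(1+s)}$, the main term dominates the $O(1/d)$ error at $s=2+C/d$ when $C$ is large and $d\ge C$. ∎

## D Proof of Theorem 3

We first bound each term of Eq. (3) by the leading one. The next lemma holds in the general setting of Appendix A.

**Lemma 4.** If $w$ has length $n$ and exactly $k$ distinct letters, then
$$
|\mathbb E\operatorname{tr}P_w|\le\tau^{n-k}\operatorname{tr}T^k .
$$

*Proof.* It suffices to prove $|\mathbb E\operatorname{tr}P_w|\le\operatorname{tr}T^k$ for i.i.d. positive semidefinite operators of bounded rank and norm at most $\tau<1$. Applying this to $P_i/\tau'$ and letting $\tau'\downarrow\tau$ gives the claim.

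Let $\mu$ be the supremum of $|\mathbb E\operatorname{tr}P_w|$ over words of any length with exactly $k$ distinct letters. We may assume $\mu>0$. Since $|\operatorname{tr}P_w|=O(\tau^n)$, the supremum is attained.

Suppose that a maximizing word has a repeated letter $x$. Replace each $P_i$ by $Q_iQ_i$, where $Q_i=P_i^{1/2}$. Rotate the resulting string so that it begins and ends with the two halves of one occurrence of $P_x$.

Mark the first and last occurrence of each letter in this string, giving $2k$ distinct marks. Cut just after the $k$-th mark and write the product as $LR$. Suppose $l$ letters occur only in $L$, $l'$ only in $R$, and $h$ in both. Counting marks gives
$$
2l+h=2l'+h=k .
$$
The letter $x$ is shared. Let $\bar L$ and $\bar R$ be the conditional expectations given the shared letters. Independence and the Cauchy–Schwarz inequality give
$$
\mu^2=|\mathbb E\operatorname{tr}\bar L\bar R|^2\le\mathbb E\|\bar L\|_F^2\;\mathbb E\|\bar R\|_F^2 .
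$$

Now $\mathbb E\|\bar L\|_F^2=\mathbb E\operatorname{tr}(L'^\top L)$, where $L'$ uses fresh copies of the unshared letters. An unpaired factor $Q_i$ at either end of $L$ belongs to a shared letter, so it pairs with its mirror image. This trace is therefore that of a word with $2l+h=k$ distinct letters. Hence $\mathbb E\|\bar L\|_F^2\le\mu$, and likewise $\mathbb E\|\bar R\|_F^2\le\mu$.

The factor $Q_x$ occurs at least four times, so one side contains it at least twice. Suppose it is $L$; the other case is symmetric. Write $L=Q_xL_0$. Then $L_0$ has the same letters as $L$, so the preceding argument also applies to $L_0$ and gives
$$
\mathbb E\|\bar L\|_F^2\le\tau\,\mathbb E\|\bar L_0\|_F^2\le\tau\mu .
$$
Thus $\mu^2\le\tau\mu^2$, a contradiction. A maximizing word therefore has no repeated letter, and independence gives $\mu=\operatorname{tr}T^k$. ∎

*Lower bound.* Let $k=m+1$ and $s=\frac1{m(m+1)}$, so that Eq. (3) applies. Its $j=0$ term has expectation $m!\operatorname{tr}T^k$.

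To count the other words, first choose the order in which the letters first appear. Once $i$ letters have appeared, a position that repeats an old letter has at most $i-1$ choices. Hence
$$
\sum_{j\ge0}|\mathcal W_{k+j,k}|\,\tau^j\le k!\prod_{i=1}^m(1-i\tau)^{-1}.
$$
Lemma 4 and $1/(k+j)\le1/k$ now give
$$
(-1)^m\,\mathbb E\Psi_{m+1}\ge m!\operatorname{tr}T^{m+1}\Big(2-\prod_{i=1}^m(1-i\tau)^{-1}\Big)\ge0, \tag{6}
$$
because $\prod_i(1-i\tau)\ge1-\tau m(m+1)/2\ge1/2$. The same value of $s$ covers all smaller orders.

*Upper bound.* The polynomial $q_m(\tau)={}_2F_1(1-m,m+1;2;\tau)$ is a multiple of the Jacobi polynomial $P^{(1,0)}_{m-1}(1-2\tau)$. Its zeros $\theta_1<\dots<\theta_{m-1}$ are therefore simple and lie in $(0,1)$. Since $q_m(0)=1$, it is negative just above $\theta_1$, and Lemma 1 gives $s_m\le\theta_1/(1-\theta_1)$.

The first coefficients of $q_m$ give
$$
\sum_i\theta_i^{-1}=\frac{m^2-1}2,\qquad \sum_i\theta_i^{-2}=\frac{(m^2-1)(m^2+5)}{12}.
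$$
Thus $\theta_1\le\sum_i\theta_i^{-1}\big/\sum_i\theta_i^{-2}=6/(m^2+5)$, which yields $s_m\le6/(m^2-1)$. ∎

## E Proof of Theorem 4

Take $s=5/2$ and $\tau=5/7$, and let $C=\mathbb Ev_1v_1^\top$. Since $v_1v_1^\top=(1+\|v_1\|^2)P_1$, we have $T\preceq C\preceq(1+s)T$. Conditionally on the first $N$ inputs, the error after $j$ further points is $\mathbb E\operatorname{tr}[C(I+\sum_{i\le j}v_iv_i^\top)^{-1}]$.

Write $u=u_1$ and $c=u_1^\top u_2$. The Woodbury formula gives $(I+v_1v_1^\top)^{-1}=I-P_1$ and
$$
(I+v_1v_1^\top+v_2v_2^\top)^{-1}=I-\frac{P_1+P_2-c(u_1u_2^\top+u_2u_1^\top)}{1-c^2}.
$$
Half of the conditional second difference is therefore
$$
\Gamma:=\mathbb E\Big[\frac c{1-c^2}\,u_2^\top(I-uu^\top)Cu\Big].
$$
Let $\Lambda=\tau I-uu^\top\succeq0$ and $h=\mathbb E\big[\frac{c^3}{1-c^2}u_2\,\big|\,u\big]$. Splitting $\frac c{1-c^2}=c+\frac{c^3}{1-c^2}$ gives
$$
\Gamma=\operatorname{tr}(CT^2)+(1-\tau)\,\mathbb E[h^\top Cu]-\mathbb E\big[(u^\top Tu)(u^\top Cu)-h^\top\Lambda Cu\big]. \tag{7}
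$$
The middle term is nonnegative, because $\frac{c^3}{1-c^2}u_2^\top Cu_1$ is a positive semidefinite kernel.

For the last term, set $\eta=\tau^2/(2\sqrt{1-\tau^2})$. Applying the AM–GM inequality to $\tau^2(1-c^2)=(\tau^2-c^2)+(1-\tau^2)c^2$ gives $|c|\sqrt{\tau^2-c^2}\le\eta(1-c^2)$. Since $\|\Lambda^{1/2}u_2\|^2\le\tau^2-c^2$, it follows that
$$
\|\Lambda^{1/2}h\|\le\eta\,\mathbb E[c^2\mid u]=\eta\,u^\top Tu .
$$
Also $(u^\top Cu)^2+\|\Lambda^{1/2}Cu\|^2=\tau\|Cu\|^2$. The last bracket in Eq. (7) is thus at most
$$
(u^\top Tu)\big(u^\top Cu+\eta\|\Lambda^{1/2}Cu\|\big)\le\tau\sqrt{1+\eta^2}\,\|Tu\|\,\|Cu\| .
$$
Taking expectations and using the Cauchy–Schwarz inequality,
$$
\Gamma\ge\operatorname{tr}(CT^2)-\tau\sqrt{1+\eta^2}\,\sqrt{\operatorname{tr}T^3\,\operatorname{tr}(C^2T)} . \tag{8}
$$

We finish with a Kantorovich-type bound. The operators $H_1=C-T$ and $H_2=(1+s)T-C$ are positive semidefinite and sum to $sT$. Hence $s\operatorname{tr}(TH_1H_2)=\operatorname{tr}(H_1^2H_2)+\operatorname{tr}(H_1H_2^2)\ge0$. Expanding this gives
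$$
(2+s)\operatorname{tr}(CT^2)\ge\operatorname{tr}(C^2T)+(1+s)\operatorname{tr}T^3\ge2\sqrt{(1+s)\operatorname{tr}T^3\,\operatorname{tr}(C^2T)} .
$$
Finally,
$$
\frac{4(1+s)}{(2+s)^2}=\frac{56}{81}>\frac{25}{49}\Big(1+\frac{625}{4704}\Big)=\tau^2(1+\eta^2),
$$
so the right side of Eq. (8) is nonnegative. ∎

## F Proof of Theorem 5

Given $U$ and $\Phi_t$, the labels of task $t$ have mean $\Phi_tU$ and covariance $\Sigma_t=\beta^{-1}I+\alpha^{-1}\Phi_t\Phi_t^\top$. Hence $F_M:=I(U;Z^{NM})$ has the form of Eq. (2), with
$$
A_t=\gamma^{-1}\Phi_t^\top\Sigma_t^{-1}\Phi_t\preceq(\alpha/\gamma)I .
$$
The datasets are i.i.d. given $U$. Thus $I(U;Z^N\mid Z^{NM})=\Delta F_M$ and $\mathrm{Sen}^{\mathrm{task}}_{M+1}-\mathrm{Sen}^{\mathrm{task}}_{M+2}=\Delta^3F_M$. Part 2 follows from Eq. (6), whose proof did not assume rank one.

*Part 1.* Take $s=2/5$ and $\tau=2/7$. Counting closed walks on a triangle gives $|\mathcal W_{n,3}|=2^n-(-1)^n-3$, so
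$$
\sum_{n\ge3}\frac{|\mathcal W_{n,3}|}n\tau^n=\ln\frac{(1+\tau)(1-\tau)^3}{1-2\tau}=\ln\Big(1+\frac{\tau^3(2-\tau)}{1-2\tau}\Big)\le4\tau^3 .
$$
The $n=3$ term of this sum is $2\tau^3$. By Lemma 4, the expectations of the terms with $j\ge1$ in Eq. (3) have total absolute value at most $2\operatorname{tr}T^3$. This equals the expectation of the $j=0$ term, so $\mathbb E\Psi_3\ge0$.

*Part 3.* Let $d=N=2^{n+1}$ and identify $\mathbb R^d$ with $(\mathbb R^2)^{\otimes(n+1)}$, with factors numbered $0,\dots,n$. Define the orthogonal projections
$$
\Pi_j=\tfrac12(I-\mathrm{swap}_{0j}),\qquad j=1,\dots,n,
$$
where $\mathrm{swap}_{0j}$ exchanges factors $0$ and $j$. Each task draws $j$ uniformly and uses the design $\sqrt\lambda\,\Pi_j$. Then $A_t=s\Pi_j$ with $s=\lambda/(\gamma\beta^{-1}+\gamma\alpha^{-1}\lambda)$. Since $\alpha/\gamma>9/5$, we can choose $\lambda$ so that $s=9/5$.

In spin notation, $\Pi_j=\frac14I-\mathbf S_0\cdot\mathbf S_j$. Consider an irreducible component on which factors $1,\dots,k$ have total spin $\ell$. By addition of angular momenta, $\Pi_1+\dots+\Pi_k$ has eigenvalue $k/4-\ell/2$ with multiplicity $2\ell+2$, and eigenvalue $k/4+(\ell+1)/2$ with multiplicity $2\ell$.

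The spins are $\frac12$ for $k=1$, then $0,1$ for $k=2$, and $\frac12,\frac12,\frac32$ for $k=3$. The nonzero spectra are therefore as follows.

| $k$ | Eigenvalues | Multiplicities, in units of $d/16$ |
|---|---|---|
| 1 | $1$ | $4$ |
| 2 | $1/2,\ 3/2$ | $4,\ 4$ |
| 3 | $1/2,\ 3/2,\ 2$ | $6,\ 2,\ 3$ |

Three tasks draw distinct indices with probability $1-O(1/n)$, and the log-determinants divided by $d$ are bounded. Since $\Delta^3F_0=F_3-3F_2+3F_1$, we obtain
$$
\lim_{n\to\infty}\frac{32}d\,\Delta^3F_0=\ln\frac{(1+2s)^3(1+s)^{12}}{(1+s/2)^6(1+3s/2)^{10}} .
$$
At $s=9/5$,
$$
4.6^3\cdot2.8^{12}<2.261\times10^7<1.9^6\cdot3.7^{10},
$$
so the limit is negative. Hence $\mathrm{Sen}^{\mathrm{task}}_1<\mathrm{Sen}^{\mathrm{task}}_2$ for all large $n$. ∎
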